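# Optimal Dimension-Free Convergence Rates for Strongly Convex Problems with Sampled Constraints under a Hölder Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth strongly convex function over a known convex set, subject to convex constraints that can only be sampled. In place of linear regularity we assume a Hölder error bound with exponent $\alpha>0$, and we ask for the smallest mean squared error attainable from $k$ samples, uniformly in the dimension. An incremental Huber penalty method attains $O(k^{-1/(1+\alpha)})$. We prove that no algorithm has a better worst-case rate, whatever its memory and running time. If the known set is the whole space and a Slater condition holds, this rate remains optimal for $\alpha>1$, but the optimal rate becomes $k^{-1/(2\alpha)}$ for $\alpha<1$. If, in addition, the constraints are linear, the solution of the sampled problem attains the faster rate $k^{-(\alpha+2)/(\alpha(\alpha+3))}$, up to a logarithmic factor. For that estimator and $\alpha>2$, this exponent is exact.

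## I. Introduction

This paper concerns the problem
$$
\text{minimize } f(x)\quad\text{subject to } x\in X=Y\cap\bigcap_{\theta\in\Theta}X_\theta, \tag{1}
$$
where $f:\mathbb R^n\to\mathbb R$ is smooth and strongly convex, and $Y$ is a known closed convex set. The closed convex sets $X_\theta$ are available only through independent samples. The index set may be infinite, as it is in robust and semi-infinite programming.

Incremental methods process one sampled set per iteration, usually by a projection or a feasibility step [3]–[6]. Nedić and Tatarenko [1] use instead a Huber penalty with time-varying parameters. For finitely many linear constraints they report a mean squared error $O(1/\sqrt k)$, and in [2] they improve the rate to $O(\ln^\epsilon k/k)$. These analyses rest on *linear regularity*, which is the case $\alpha=0$ of the error bound
$$
\operatorname{dist}(x,X)^{2+\alpha}\le\beta\,\mathbb E\operatorname{dist}(x,X_\theta)^2. \tag{2}
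$$
Hoffman's lemma gives linear regularity for finite linear systems. For a continuum of constraints it fails in the simplest examples: a disc described by uniformly sampled tangent half-planes needs $\alpha\ge1/2$. The bound with $\alpha>0$ is much less restrictive. For instance, it holds locally with $\alpha=d$ for strictly feasible convex constraints that are Lipschitz in $x$ and in a uniformly distributed $\theta\in[0,1]^d$.

Several approaches avoid linear regularity. The smoothing method of [7] assumes instead that a dual solution exists. The work [8] treats feasibility problems and allows a fraction of the constraints to be ignored. The scenario approach [9] stores all $k$ samples and solves the resulting problem exactly. Under a condition closely related to (2), its error in optimal value is of order at most $(n/k)^{1/\alpha}$ [10], and random polytopes satisfy analogous bounds [11]. These estimates give no information when $n\ge k$. Dimension-free nets for half-spaces with a margin are studied in [12], without an error bound.

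We determine what can be achieved under (2) with constants independent of $n$. The table summarizes the results, all of which require Assumption 1 below. "Slater" refers to Assumption 2, which includes $Y=\mathbb R^n$.

| Class | Mean squared error | Attained by | Matching lower bound |
|---|---|---|---|
| General | $k^{-1/(1+\alpha)}$ | penalty method | all algorithms |
| Slater, $\alpha>1$ | $k^{-1/(1+\alpha)}$ | penalty method | all algorithms |
| Slater, $\alpha<1$ | $k^{-1/(2\alpha)}$ | scenario solution | all algorithms |
| Slater, linear constraints | $k^{-\frac{\alpha+2}{\alpha(\alpha+3)}}$, up to a logarithmic factor | scenario solution | scenario solution only, $\alpha>2$ |

For the Slater class with $\alpha=1$, our bounds differ by a factor $\sqrt{\log k}$. The lower bound in the first row holds even when all sampled constraints are linear and $Y$ is a polytope. The dimension of the hard instances grows with $k$. It is polynomial in $k$ for $\alpha>1$ in the first row and for $\alpha>2$ in the second and fourth rows. In the remaining cases it is doubly exponential in a power of $k$.

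The analysis of the penalty method adapts standard arguments [2]–[4]. To our knowledge, the lower bounds, the transition at $\alpha=1$ and the exponent for linear constraints are new. The main difficulty in the lower bounds is that (2) forces the samples to describe the feasible set accurately near every fixed point, while the solution must remain hidden. We resolve it by embedding secret sharing schemes [13], [14] in convex constraints.

## II. Problem formulation and the penalty function

We write $d_\theta(x)=\operatorname{dist}(x,X_\theta)$ and assume that it is measurable in $\theta$. The indices $\theta_1,\theta_2,\dots$ are independent copies of $\theta$. We denote Euclidean projection by $\Pi$ and closed balls by $\mathbb B(x,r)$. Fix $\alpha,\beta,\mu>0$ and $B\ge1$.

**Assumption 1.** The function $f$ is $\mu$-strongly convex and $\nabla f$ is $B$-Lipschitz. Problem (1) is feasible, and its solution satisfies $\|x^*\|\le B$ and $\|\nabla f(x^*)\|\le B$. Relation (2) holds for all $x\in Y\cap\mathbb B(x^*,1)$.

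**Assumption 2.** We have $Y=\mathbb R^n$, and $X$ contains a ball of radius $1/B$ whose center is within distance $B$ of $x^*$.

Throughout, $C$ and $c$ denote positive constants that depend only on $\alpha,\beta,\mu,B$ and may change from line to line. The threshold in the phrase "for large $k$" depends only on the same quantities. None of these depend on $n$.

For $\delta>0$ we use the Huber penalty
$$
h_\delta(x;\theta)=\begin{cases}d_\theta(x)^2/(2\delta)&\text{if } d_\theta(x)\le\delta,\\ d_\theta(x)-\delta/2&\text{otherwise.}\end{cases}
$$
For a half-space this is the penalty of [1], up to a shift of the half-space and a rescaling of $\delta$. Its gradient has norm $\min\{d_\theta(x),\delta\}/\delta$ and points from $\Pi_{X_\theta}[x]$ toward $x$.

The following lemma plays the role that Hoffman's lemma has in [1].

**Lemma 1.** Under Assumption 1, for all $x\in Y$ and $0<t\le\min\{\delta,1\}$,
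$$
-\langle\nabla f(x^*),x-x^*\rangle\le Bt\,(1+\|x-x^*\|)+\frac{B\beta}{t^{1+\alpha}}\,\mathbb E\big[d_\theta(x)\min\{d_\theta(x),\delta\}\big].
$$

*Proof.* Let $a=\max\{1,\|x-x^*\|\}$, $x'=x^*+(x-x^*)/a$ and $D=\operatorname{dist}(x',X)$. By the optimality of $x^*$, the left side is at most $aBD$. This settles the case $D\le t$.

If $D>t$, let $x''$ be the point at distance $t$ from $X$ on the segment between $\Pi_X[x']$ and $x'$. It belongs to $Y\cap\mathbb B(x^*,1)$. Since $d_\theta$ is convex and vanishes on $X$,
$$
d_\theta(x)\ge a\,d_\theta(x')\ge (aD/t)\,d_\theta(x''),\qquad d_\theta(x'')\le t\le\delta .
$$
The expectation in the lemma is therefore at least $(aD/t)\,\mathbb E d_\theta(x'')^2\ge aDt^{1+\alpha}/\beta$. ∎

## III. Convergence rate of the incremental penalty method

Starting from $x_1=\Pi_Y[0]$, consider the method
$$
x_{k+1}=\Pi_Y\big[x_k-s_k\big(\nabla f(x_k)+\gamma_k\nabla h_{\delta_k}(x_k;\theta_k)\big)\big]. \tag{3}
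$$

**Proposition 1.** Let Assumption 1 hold, and let
$$
s_k=\frac2{\mu k},\qquad \gamma_k=\frac{\delta_k}{2s_k},\qquad \delta_k\ge\min\{1,t_k\},\quad\text{where } t_k=(4B\beta s_k)^{1/(1+\alpha)}.
$$
Then $\mathbb E\|x_k-x^*\|^2\le Ck^{-1/(1+\alpha)}$ for all $k\ge1$.

The choice $\delta_k=1$ requires no knowledge of $\alpha$, $\beta$ or $B$.

*Proof.* Put $e_k=x_k-x^*$, $d=d_{\theta_k}(x_k)$ and $m=\min\{d,\delta_k\}$. The vector $s_k\gamma_k\nabla h_{\delta_k}(x_k;\theta_k)$ has norm $m/2$. Since $x^*\in X_{\theta_k}$, its inner product with $e_k$ is at least $md/2$. Using $m\le d$, we get
$$
\|e_{k+1}\|^2\le\|e_k\|^2-2s_k\langle\nabla f(x_k),e_k\rangle+2s_k^2\|\nabla f(x_k)\|^2-\tfrac12md .
$$
We have $\langle\nabla f(x_k),e_k\rangle\ge\mu\|e_k\|^2+\langle\nabla f(x^*),e_k\rangle$ and $\|\nabla f(x_k)\|\le B(1+\|e_k\|)$. For large $k$, Lemma 1 applies with $t=t_k$, and the terms containing $\mathbb E[md\mid x_k]$ cancel. Hence
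$$
\mathbb E\big[\|e_{k+1}\|^2\mid x_k\big]\le(1-2\mu s_k)\|e_k\|^2+Cs_kt_k(1+\|e_k\|^2)\le\Big(1-\frac2k\Big)\|e_k\|^2+Ck^{-1-\frac1{1+\alpha}} .
$$
The earlier iterates are bounded by a constant, because $\|e_1\|\le B$ and $\|e_{k+1}\|\le(\frac32+Bs_k)\|e_k\|+Bs_k$. The result follows by induction on $k$. ∎

## IV. Convergence rate of the scenario solution

In this section Assumptions 1 and 2 hold. The *scenario solution* $\hat x_k$ is the minimizer of $f$ over $X_{\theta_1}\cap\dots\cap X_{\theta_k}$. If $\nabla f(x^*)=0$ then $\hat x_k=x^*$, so we exclude this case.

Move the origin to the center of the Slater ball. Let $Q$ and $Q_\theta$ be the polars of $X$ and $X_\theta$, and let $G$ and $g_\theta$ be their support functions. Then
$$
Q_\theta\subset Q\subset\mathbb B(0,B),\qquad X=\{G\le1\},\qquad X_\theta=\{g_\theta\le1\}.
$$
By optimality, $-\nabla f(x^*)=\lambda y$ with $0<\lambda\le B^2$, $y\in Q$ and $\langle y,x^*\rangle=G(x^*)=1$. Since $\langle\nabla f(\hat x_k),x^*-\hat x_k\rangle\ge0$, strong convexity gives
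$$
\mu\|\hat x_k-x^*\|^2\le-\langle\nabla f(x^*),\hat x_k-x^*\rangle=\lambda\big(\langle y,\hat x_k\rangle-1\big). \tag{4}
$$
In particular $\|\hat x_k-x^*\|\le B/\mu$, so it suffices to prove rates for large $k$.

**Lemma 2.** There is $\rho\in(0,1/(6B)]$, depending only on $B$, such that
$$
\mathbb P\{g_\theta(u)>G(u)-t\}\ge ct^\alpha\qquad\text{for all } u\in\mathbb B(x^*,3\rho),\ t\in(0,1].
$$

*Proof.* On this ball, $\frac12\le G\le\frac32$. It suffices to treat $t$ below a small constant. If $\rho$ and this constant are small enough, the point $x=u/(G(u)-t)$ lies in $\mathbb B(x^*,1)$. Since $G(x)\ge1+t/2$, the distance $D=\operatorname{dist}(x,X)$ is at least $t/(2B)$. Since $d_\theta(x)\le D$, relation (2) gives $\mathbb P\{x\notin X_\theta\}\ge D^\alpha/\beta$. This is the event in the lemma. ∎

### A. General convex constraints

We write $h_S$ for the support function of a set $S$.

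**Lemma 3.** Let $S\subset Q$ be nonempty, compact and convex, with $h_S\ge G-t$ on $\mathbb B(u,\rho)$. Then every $e\in Q$ with $\langle e,u\rangle=G(u)$ satisfies $\operatorname{dist}(e,S)\le t/\rho$.

*Proof.* For every unit vector $v$,
$$
G(u)+\rho\langle e,v\rangle\le G(u+\rho v)\le t+h_S(u+\rho v)\le t+G(u)+\rho h_S(v).
$$
Thus $\langle e,v\rangle-h_S(v)\le t/\rho$ for all such $v$. ∎

The next proof approximates the multiplier $y$ by a convex combination of points at which $Q$ is strongly curved. Near those points, a small bias forces a small variance. The farthest-point device comes from the usual proof of Straszewicz's theorem [15, Theorem 18.6].

**Proposition 2.** Under Assumptions 1 and 2, $\mathbb E\|\hat x_k-x^*\|^2\le Ck^{-1/(2\alpha)}$.

*Proof.* Let $K$ be the convex hull of $Q_{\theta_1}\cup\dots\cup Q_{\theta_k}$. By Lemma 2, on $\mathbb B(x^*,3\rho)$,
$$
G-\mathbb Eh_K\le\int_0^1e^{-ck\tau^\alpha}d\tau+e^{-ck}\le Ck^{-1/\alpha}=:t .
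$$
We use a standard fact about bounded random compact convex sets [16]. The set $\mathbb EK$ of expectations of measurable selections of $K$ is compact and convex, and its support function is $\mathbb Eh_K$.

Put $r=\sqrt t$. Let $E$ be the compact set of points that maximize $\langle u,z\rangle+r\|z\|^2$ over $z\in Q$ for some $u\in\mathbb B(x^*,\rho)$. On this ball, $h_E\ge G-rB^2$. By Lemma 3, $y$ is within distance $Cr$ of a finite convex combination $\sum_l\pi_le_l$ of points of $E$.

Take $e\in E$ with its corresponding $u$, and let $u'=u+2re$. The maximality of $e$ can be written as
$$
r\|z-e\|^2\le\langle u',e-z\rangle\qquad\text{for all }z\in Q. \tag{5}
$$
Hence $\langle e,u'\rangle=G(u')$. Moreover, $u'\in\mathbb B(x^*,2\rho)$ for large $k$. Lemma 3, applied at $u'$ to $S=\mathbb EK$, gives a selection $Z_e\in K$ with $\|\mathbb EZ_e-e\|\le t/\rho$. Taking expectations in (5), we get $\mathbb E\|Z_e-e\|^2\le Ct/r=Cr$.

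The selection $Z=\sum_l\pi_lZ_{e_l}\in K$ therefore satisfies
$$
\|\mathbb EZ-y\|\le Cr,\qquad\mathbb E\|Z-y\|^2\le Cr.
$$
Since $\langle Z,\hat x_k\rangle\le1$, the right side of (4) is at most $\lambda\langle y-Z,\hat x_k\rangle$. By Young's inequality,
$$
\frac\mu2\|\hat x_k-x^*\|^2\le\lambda\langle y-Z,x^*\rangle+\frac{\lambda^2}{2\mu}\|y-Z\|^2 .
$$
The right side has expectation at most $Cr$. ∎

### B. Linear constraints

Suppose now that every $X_\theta$ is a half-space, so that $X_\theta=\{x:\langle z_\theta,x\rangle\le1\}$ with $z_\theta\in Q$. Call $z\in Q$ *$t$-active at $x$* if $\langle z,x\rangle\ge G(x)-t$. By Lemma 2, there is a constant $c_0>0$ such that
$$
\mathbb P\{z_\theta\text{ is $t$-active at }x\}\ge c_0t^\alpha\qquad\text{for } x\in\mathbb B(x^*,3\rho),\ 0<t\le\tfrac14. \tag{6}
$$
The next lemma shows that this forces the relevant normals to lie near a subspace whose dimension does not depend on $n$.

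**Lemma 4.** For every $R\in(0,1]$ there is a subspace $V$ with $\dim V\le CR^{-\alpha}$ and the following property. Every $z\in Q$ that is $R$-active at some point of $\mathbb B(x^*,\rho)$ satisfies $\operatorname{dist}(z,V)\le2R/\rho$.

*Proof.* Call a triple $(V,a,r)$ *flat* if $|G(x)-G(x')|\le r$ whenever $x,x'\in\mathbb B(x^*,a)$ and $x-x'\perp V$. The triple $(\{0\},3\rho,1)$ is flat.

Let $(V,a,r)$ be flat, with $r\le1$, and let $0<\delta<a\le3\rho$. Suppose that $z$ is $r$-active at $x\in\mathbb B(x^*,a-\delta)$. For every unit vector $v\perp V$ we have $\delta\langle z,v\rangle\le G(x+\delta v)-G(x)+r\le2r$. Hence
$$
\operatorname{dist}(z,V)\le2r/\delta. \tag{7}
$$

Let $\zeta$ be the component of $z_\theta$ orthogonal to $V$ if $z_\theta$ is $r$-active somewhere in $\mathbb B(x^*,a-\delta)$, and let $\zeta=0$ otherwise. By (7), the matrix $\mathbb E\zeta\zeta^T$ has trace at most $4r^2/\delta^2$. Enlarge $V$ to $V'$ by adding its eigenvectors with eigenvalues at least $\frac{c_0}2(r/4)^{2+\alpha}$. This adds at most $Cr^{-\alpha}\delta^{-2}$ dimensions.

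Take $x,x'\in\mathbb B(x^*,a-\delta)$ with $x-x'\perp V'$. Since $\|x-x'\|\le1$, Chebyshev's inequality gives
$$
\mathbb P\{|\langle\zeta,x-x'\rangle|>r/4\}\le\tfrac{c_0}2(r/4)^\alpha .
$$
By (6), some $z_\theta$ is therefore $(r/4)$-active at $x$ and satisfies $|\langle z_\theta,x-x'\rangle|\le r/4$. It follows that $G(x')\ge\langle z_\theta,x'\rangle\ge G(x)-r/2$. By symmetry, $(V',a-\delta,r/2)$ is flat.

Let $J=\lceil\log_2(1/R)\rceil$. Apply this step for $j=0,\dots,J-1$, with $r=2^{-j}$ and $\delta=\delta_j=c\,2^{-\alpha(J-j)/4}$, where $c$ is chosen so that $\sum_j\delta_j\le\rho$. We obtain a flat triple $(V,2\rho,R)$ with
$$
\dim V\le C\sum_{j<J}2^{\alpha j}\,2^{\alpha(J-j)/2}\le CR^{-\alpha}.
$$
Relation (7) with $\delta=\rho$ completes the proof. ∎

We will use the dual Sudakov inequality [17, Section 3.3]. For any seminorm $p$ on a Euclidean space, the ball of radius $r$ has a $\delta$-net for $p$ whose cardinality has logarithm at most $C(r\,\mathbb Ep(g)/\delta)^2$. Here $g$ is a standard Gaussian vector.

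**Proposition 3.** Let Assumptions 1 and 2 hold, and let all $X_\theta$ be half-spaces. Then, for $k\ge2$,
$$
\mathbb E\|\hat x_k-x^*\|^2\le C\Big(\frac{\log k}k\Big)^{\frac{\alpha+2}{\alpha(\alpha+3)}} .
$$

For every $\alpha>0$, this exponent exceeds both $1/(1+\alpha)$ and $1/(2\alpha)$.

*Proof.* For a constant $C_1$ to be chosen, set
$$
t=C_1\Big(\frac{\log k}k\Big)^{\frac{\alpha+2}{\alpha(\alpha+3)}},\qquad r^2=\frac{3B^2t}\mu,\qquad R=t^{\frac1{\alpha+2}},\qquad q=c_0t^\alpha .
$$
For large $k$ we have $r\le\rho$, $t\le R\le\frac14$ and $kq\ge8$. Let $\mathcal E$ be the event that some $x\in\mathbb B(x^*,r)$ with $G(x)\ge1+3t$ satisfies all $k$ sampled constraints. If $\|\hat x_k-x^*\|>r$, then by (4) the point at distance $r$ from $x^*$ on the segment $[x^*,\hat x_k]$ is such an $x$. It therefore suffices to show $\mathbb P(\mathcal E)\le t$.

We use double sampling, as in [18]. Take $V$ from Lemma 4, and call $z$ *good* if $\operatorname{dist}(z,V)\le2R/\rho$. Draw a second independent sample of size $k$. Suppose that $\mathcal E$ occurs, and fix a corresponding $x$. By (6) and Chebyshev's inequality, with probability at least $1/2$ the second sample contains at least $kq/2$ good vectors with $\langle z,x\rangle\ge1+2t$.

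Pair the two samples and condition on the unordered pairs. Let $p(v)$ be the maximum of $|\langle z,v\rangle|$ over the good vectors in both samples. On $V^\perp$, this seminorm has Gaussian mean at most $CR\sqrt{\log k}$. Combining a Euclidean net in $V$ with the dual Sudakov inequality in $V^\perp$, we obtain a $(t/2)$-net $\mathcal N$ of $\mathbb B(x^*,r)$ for $p$ with
$$
\log|\mathcal N|\le C\big(R^{-\alpha}+r^2R^2/t^2\big)\log k\le Ct^{-\alpha/(\alpha+2)}\log k .
$$
Let $x'\in\mathcal N$ approximate $x$. Then at least $kq/2$ good vectors satisfy $\langle z,x'\rangle>1+t$, and all of them belong to the second sample. For a fixed $x'$, this has conditional probability at most $2^{-kq/2}$. Consequently,
$$
\mathbb P(\mathcal E)\le2\exp\big(Ct^{-\alpha/(\alpha+2)}\log k-ckt^\alpha\big).
$$
Choose $C_1$ so that the second term in the exponent is at least twice the first. Then $\mathbb P(\mathcal E)\le t$ for large $k$. ∎

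## V. Lower bounds

An *algorithm* is any measurable, possibly randomized, rule that receives $f$, $Y$ and complete descriptions of $X_{\theta_1},\dots,X_{\theta_k}$, and returns a point. All instances in this section satisfy our assumptions with
$$
\mu=1,\qquad B=3,\qquad\beta=40\cdot32^\alpha. \tag{8}
$$
They have variables $(x,\xi)\in\mathbb R^n\times\mathbb R$ and the form
$$
f(x,\xi)=\tfrac12\|x\|^2+\tfrac12(\xi+1)^2,\qquad Y=Y_0\times\mathbb R,\qquad X_\theta=\{(x,\xi):\xi\ge g_\theta(x)\}. \tag{9}
$$
From now on, the $g_\theta$ are convex $2$-Lipschitz functions and $G=\sup_\theta g_\theta$.

**Lemma 5.** Suppose that the solution $(x^*,\xi^*)$ of (9) has norm at most $1$, and that
$$
\mathbb P\{g_\theta(x)\ge G(x)-t\}\ge\tfrac12(t/16)^\alpha\qquad\text{for all }x\in Y_0\cap\mathbb B(x^*,1),\ t\in(0,1]. \tag{10}
$$
Then Assumption 1 holds with the constants (8). If $Y_0=\mathbb R^n$, so does Assumption 2.

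*Proof.* Let $(x,\xi)\in Y$ be within distance $1$ of the solution and at distance $D>0$ from $X$. Then $G(x)-\xi\ge D$. With probability at least $\frac12(D/32)^\alpha$ we have $g_\theta(x)-\xi\ge D/2$, and hence $d_\theta(x,\xi)^2\ge D^2/20$. This proves (2). The other conditions of Assumption 1 are immediate. Finally, the epigraph of $G$ contains the unit ball centered at $(x^*,\xi^*+3)$. ∎

### A. Lower bounds for all algorithms

We treat two cases together: (a) linear constraints with a known set $Y$, and (b) convex constraints under Assumption 2. For a sufficiently small constant $c>0$, let
$$
\varepsilon=\begin{cases}c\,k^{-1/(1+\alpha)}&\text{in case (a), and in case (b) with }\alpha>1,\\ c\,(k\log k)^{-1/2}&\text{in case (b) with }\alpha=1,\\ c\,k^{-1/(2\alpha)}&\text{in case (b) with }\alpha<1.\end{cases} \tag{11}
$$
Let $J=\lceil\alpha^{-1}\log_2(1/\varepsilon)\rceil$, except in case (b) with $\alpha<1$, where $J=\lceil\log_2(1/\varepsilon)\rceil$. Put
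$$
\eta=2^{-J},\qquad t_j=2^{-j}\varepsilon,\qquad m_j=\begin{cases}1/\varepsilon&\text{in case (a)},\\2^{-j}/\varepsilon&\text{in case (b)}.\end{cases}
$$
For large $k$ we have $m_j>1$ for all $j<J$. Summing geometric series shows that
$$
k\Big(t_J^\alpha+\sum_{j<J}\frac{t_j^\alpha}{m_j}\Big)\le\frac14. \tag{12}
$$
Indeed, in the three lines of (11) the bracket is at most $C\varepsilon^{1+\alpha}$, $C\varepsilon^2\log(1/\varepsilon)$ and $C\varepsilon^{2\alpha}$, respectively.

Given disjoint finite sets $I_0,\dots,I_{J-1}$, we draw $\theta$ as follows. For each $j<J$, with probability $t_j^\alpha$ it is a uniform element of $I_j$. With probability $t_J^\alpha$ it is the label *exact*. Otherwise it is the label *void*, which has probability at least $1/2$ for large $k$.

A *hiding system* consists of such sets $I_j$, a finite set $\Sigma$ of secrets, and vectors $u_\sigma,w_\sigma,v_{\sigma,i}\in\mathbb R^n$ with the following properties.

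- **(H1)** For all $\sigma\in\Sigma$ and $i\in I_j$, we have $\|u_\sigma\|=\langle u_\sigma,w_\sigma\rangle=1$, $\|w_\sigma-u_\sigma\|\le\frac1{10}$ and $\|v_{\sigma,i}\|^2\le m_j$.
- **(H2)** For all $\sigma,\sigma'\in\Sigma$ and $j<J$, the numbers $\eta+\langle v_{\sigma,i}-u_\sigma,w_{\sigma'}\rangle$, $i\in I_j$, are nonnegative and have average at most $2^{1-j}$.
- **(H3)** With probability at least $1/2$, none of $\theta_1,\dots,\theta_k$ is exact and there is a permutation $\sigma\mapsto\sigma'$ of $\Sigma$ such that, for all $\sigma$, we have $\langle u_\sigma,u_{\sigma'}\rangle\le\frac12$ and $v_{\sigma,i}=v_{\sigma',i}$ for every sampled $i$.

By (H2), the vectors $v_{\sigma,i}$ approximate $u_\sigma$ from one side on the points $w_{\sigma'}$. By (H3), the sampled ones do not identify $u_\sigma$.

**Lemma 6.** In both cases, for every $\alpha>0$ and large $k$, a hiding system exists.

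*Proof.* We use the replicated secret sharing scheme of [13]. Take $|I_j|=\lceil4^jm_j\rceil$ and $I=\bigcup_jI_j$, and put $p_i=1/m_j$ for $i\in I_j$. Let $T\subset I$ contain each $i$ independently with probability $p_i$, and let $\pi$ be its distribution.

A secret $\sigma$ assigns one bit to every subset of $I$. Let $\sigma|T$ denote its restriction to the subsets disjoint from $T$. Take orthonormal vectors $e_{T,\tau}$, one for each $T$ and each possible restriction $\tau$, and define
$$
u_\sigma=w_\sigma=\sum_T\sqrt{\pi(T)}\,e_{T,\sigma|T},\qquad v_{\sigma,i}=\frac1{p_i}\sum_{T\ni i}\sqrt{\pi(T)}\,e_{T,\sigma|T}.
$$
Then $\|u_\sigma\|=1$ and $\|v_{\sigma,i}\|^2=1/p_i$, which gives (H1).

Next,
$$
\langle u_\sigma,w_{\sigma'}\rangle=\mathbb P\{\sigma|T=\sigma'|T\},\qquad\langle v_{\sigma,i},w_{\sigma'}\rangle=\mathbb P\{\sigma|T=\sigma'|T\ \mid\ i\in T\}.
$$
The event on the right is preserved when $T$ is enlarged. Hence the second probability is at least the first, which gives the nonnegativity in (H2). For $i\ne l$ we have $\langle v_{\sigma,i},v_{\sigma,l}\rangle=\langle v_{\sigma,i},u_\sigma\rangle=1$. The vectors $v_{\sigma,i}-u_\sigma$ are therefore orthogonal, and their average over $I_j$ has norm at most $\sqrt{m_j/|I_j|}\le2^{-j}$. This completes (H2).

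Give weight $p_i$ to the label $i$, weight $1$ to the exact label and weight $0$ to the void label. By (12) and Markov's inequality, with probability at least $1/2$ the sample has total weight at most $1/2$. In that event no label is exact. Let $S\subset I$ be the set of sampled elements, and obtain $\sigma'$ from $\sigma$ by flipping the bit assigned to $S$. The restrictions $\sigma|T$ and $\sigma'|T$ agree exactly when $T$ meets $S$. Thus $v_{\sigma,i}=v_{\sigma',i}$ for $i\in S$, and $\langle u_\sigma,u_{\sigma'}\rangle\le\sum_{i\in S}p_i\le\frac12$. ∎

The dimension in Lemma 6 is doubly exponential in a power of $k$. For larger $\alpha$ it can be reduced by using polynomials as secrets, as in [14].

**Lemma 7.** If $\alpha>1$ in case (a), or $\alpha>2$ in case (b), then for large $k$ there is a hiding system with $n\le k^C$.

*Proof.* Let $\kappa=1$ in case (a) and $\kappa=2$ in case (b), and put $\nu=(\alpha+\kappa)/2$. Take $a_j^2=c_12^{-(\nu-\kappa)j}$, with $c_1$ chosen so that $\sum_ja_j^2\le\frac1{100}$. Define
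$$
H_j=\lfloor a_j^2m_j\rfloor=\lfloor c_12^{(1-\nu)j}/\varepsilon\rfloor,\qquad M=\lceil1/\varepsilon\rceil,\qquad b_j=\lceil2^jM/H_j\rceil .
$$
Since $2^{\alpha j}<1/\varepsilon$ for $j<J$, for large $k$ we have $H_j\ge1$ and $b_j\le CM\varepsilon2^{\nu j}$.

Let $q$ be the smallest prime exceeding $\max_jb_jH_j$. The secrets are the polynomials over $\mathbb F_q$ of degree less than $M$. The set $I_j$ indexes $H_j$ disjoint blocks of $b_j$ field elements. Two distinct secrets agree on at most $M/b_j\le2^{-j}H_j$ of these blocks.

Choosing random sign vectors gives $q^M$ unit vectors whose pairwise inner products are at most $\eta/2$ in absolute value, in a space of dimension $O(\eta^{-2}M\log q)$. Assign them to the secrets as the vectors $u_\sigma$. For each block $i$, take a further orthogonal copy of this space, and assign its vectors injectively to the restrictions of secrets to the block. Let $e_{\sigma,i}$ be the vector assigned to the restriction of $\sigma$. Set
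$$
w_\sigma=u_\sigma+\sum_{j<J}\sum_{i\in I_j}\frac{a_j}{\sqrt{H_j}}\,e_{\sigma,i},\qquad v_{\sigma,i}=\frac{\sqrt{H_j}}{a_j}\,e_{\sigma,i}\quad(i\in I_j).
$$
The total dimension is polynomial in $k$, and (H1) holds. Moreover,
$$
\langle v_{\sigma,i}-u_\sigma,w_{\sigma'}\rangle=\langle e_{\sigma,i},e_{\sigma',i}\rangle-\langle u_\sigma,u_{\sigma'}\rangle .
$$
This vanishes if $\sigma=\sigma'$. Otherwise, it is within $\eta$ of the indicator that the two secrets agree on block $i$. Since $2\eta\le2^{-j}$, property (H2) follows.

Because $\nu<\alpha$, the sampled blocks have expected total size at most $k\sum_jt_j^\alpha b_j\le CMk\varepsilon^{1+\alpha}$. This is at most $M/4$ if $c$ in (11) is small enough. By (12), an exact label appears with probability at most $1/4$. So, with probability at least $1/2$, no label is exact and some nonzero polynomial of degree less than $M$ vanishes on all sampled blocks. Adding this polynomial is the permutation required in (H3). ∎

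**Proposition 4.** Let $\alpha>0$, let $k$ be large, and let $\varepsilon$ be given by (11). In each of the following cases there is a finite family of problems, satisfying Assumption 1 with the constants (8), on which every algorithm has worst-case mean squared error at least $\varepsilon/32$.

- (a) All sets $X_\theta$ are half-spaces, and $Y$ is a known polyhedron, which may be taken bounded.
- (b) The sets $X_\theta$ are convex, and Assumption 2 holds.

The dimension can be taken polynomial in $k$ if $\alpha>1$ in case (a), or if $\alpha>2$ in case (b).

*Proof.* Take a hiding system. Let $\Omega=\sqrt\varepsilon\,\operatorname{conv}\{w_\sigma:\sigma\in\Sigma\}$, and define
$$
\ell_\sigma(x)=\varepsilon-\sqrt\varepsilon\langle u_\sigma,x\rangle,\qquad\ell_{\sigma,i}(x)=\varepsilon(1-\eta)-\sqrt\varepsilon\langle v_{\sigma,i},x\rangle .
$$
By (H1), (H2) and Markov's inequality, every $\omega\in\Omega$ satisfies $\ell_{\sigma,i}(\omega)\le\ell_\sigma(\omega)\le3\varepsilon$ for all $i$, and
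$$
\ell_\sigma(\omega)-\ell_{\sigma,i}(\omega)\le4t_j\qquad\text{for at least half of the }i\in I_j. \tag{13}
$$
We define one problem of the form (9) for each secret $\sigma$. The data $f$ and $Y$ will not depend on $\sigma$.

*Case (a).* Let $Y_0=\Omega$, $g_{\rm void}=0$, $g_{\rm exact}=\ell_\sigma$ and $g_i=\ell_{\sigma,i}$. All slopes have norm at most $1$, and $G=\max\{0,\ell_\sigma\}$ on $\Omega$.

*Case (b).* Let $Y_0=\mathbb R^n$ and $g_{\rm void}=2\operatorname{dist}(\cdot,\Omega)$. For an affine function $\ell$, define the convex $1$-Lipschitz function
$$
M_\ell(x)=\min_{\omega\in\Omega}\Big\{\ell(\omega)+\sqrt{\varepsilon^2+\|x-\omega\|^2}-\varepsilon\Big\}.
$$
Put $g_{\rm exact}=\max\{g_{\rm void},M_{\ell_\sigma}\}$ and $g_i=\max\{g_{\rm void},M_{\ell_{\sigma,i}}\}$. Then $G=g_{\rm exact}$.

We need the elementary inequality
$$
\sqrt{A^2+\Delta^2}-a\Delta\ge A\sqrt{1-a^2}\ge A-Aa^2\qquad(A,\Delta\ge0,\ 0\le a\le1). \tag{14}
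$$
Let $\omega_0=\Pi_\Omega[x]$ and $A=\sqrt{\varepsilon^2+\operatorname{dist}(x,\Omega)^2}$. For $\omega\in\Omega$ we have $\|x-\omega\|^2\ge\|x-\omega_0\|^2+\|\omega-\omega_0\|^2$. If $\|\nabla\ell\|\le1$, then (14) gives
$$
0\le\ell(\omega_0)+A-\varepsilon-M_\ell(x)\le A\|\nabla\ell\|^2 . \tag{15}
$$
In particular, $M_{\ell_\sigma}\le3\varepsilon+\operatorname{dist}(\cdot,\Omega)$. So $G\le g_{\rm void}+3\varepsilon$, and $G(x)>g_{\rm void}(x)$ implies $A\le4\varepsilon$. Also $\|\nabla\ell_{\sigma,i}\|^2\le2^{-j}$ for $i\in I_j$. At a point with $G(x)>g_{\rm void}(x)$, relation (15) therefore gives
$$
G(x)-g_i(x)\le\ell_\sigma(\omega_0)-\ell_{\sigma,i}(\omega_0)+4t_j .
$$

*The error bound.* In both cases, $G\le g_{\rm void}+3\varepsilon$ on $Y_0$. By (13), at each $x\in Y_0$ either $G(x)=g_{\rm void}(x)$, or for every $j<J$ at least half of the $i\in I_j$ satisfy $G(x)-g_i(x)\le8t_j$.

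The void label gives (10) under the first alternative, and also whenever $t\ge8\varepsilon$. In the remaining case, let $j$ be the smallest integer with $8t_j\le t$, so that $t_j>t/16$. Then (10) follows from the labels in $I_j$ if $j<J$, and from the exact label if $j\ge J$.

*The solutions.* Let $z_\sigma=(\sqrt\varepsilon\,u_\sigma,0)$, and let $z_\sigma^*$ be the solution for the secret $\sigma$. For $z=(x,\xi)$,
$$
f(z)=f(z_\sigma)+\xi-\ell_\sigma(x)+\tfrac12\|z-z_\sigma\|^2 .
$$
Every feasible point has $\xi\ge\ell_\sigma(x)-\varepsilon^2$. In case (b), this follows from (14) with $A=\varepsilon$ and $a=\sqrt\varepsilon$. The point $(\sqrt\varepsilon\,w_\sigma,0)$ is feasible and has value at most $f(z_\sigma)+\varepsilon/200$. Hence
$$
\|z_\sigma^*-z_\sigma\|^2\le\varepsilon/100+2\varepsilon^2\le\varepsilon/16,
$$
and Lemma 5 applies. In case (a) we may also add the constraint $|\xi|\le3$ to $Y$. This changes neither the solution nor the proof of (2), and it makes $Y$ a polytope.

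*The error of an algorithm.* Fix the algorithm's randomness and a sequence of labels for which the event in (H3) occurs. The secrets $\sigma$ and $\sigma'$ produce identical sampled sets, and hence the same output $\hat z$. Since $\|z_\sigma-z_{\sigma'}\|\ge\sqrt\varepsilon$, the two solutions are at least $\sqrt\varepsilon/2$ apart. Therefore
$$
\|\hat z-z_\sigma^*\|^2+\|\hat z-z_{\sigma'}^*\|^2\ge\varepsilon/8 .
$$
Because $\sigma\mapsto\sigma'$ is a permutation, the squared error averaged over $\Sigma$ is at least $\varepsilon/16$. The event in (H3) has probability at least $1/2$, and the result follows. ∎

Propositions 1, 2 and 4 together give the minimax rates.

**Corollary 1.** Fix $\alpha>0$, $0<\mu\le1$, $B\ge3$ and $\beta\ge40\cdot32^\alpha$. Consider the minimax mean squared error from $k$ samples, with the supremum taken over problems of all dimensions.

- Under Assumption 1, it is $\Theta(k^{-1/(1+\alpha)})$.
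- Under Assumptions 1 and 2, it is $\Theta(k^{-1/(1+\alpha)})$ for $\alpha>1$ and $\Theta(k^{-1/(2\alpha)})$ for $\alpha<1$. For $\alpha=1$ and large $k$, it lies between $c(k\log k)^{-1/2}$ and $Ck^{-1/2}$.

### B. Sharpness of the scenario rate for linear constraints

**Proposition 5.** Let $\alpha>2$ and let $k$ be large. There is a problem with linear constraints in dimension $\lceil k^{1/(\alpha+3)}\rceil+1$, satisfying Assumptions 1 and 2 with the constants (8), for which the scenario solution has mean squared error at least $ck^{-(\alpha+2)/(\alpha(\alpha+3))}$.

*Proof.* Let $n=\lceil k^{1/(\alpha+3)}\rceil$, $R=n^{-1/\alpha}$ and $h=R^2/n$. Then $cn\le kh^\alpha\le n$, and $h$ has the order claimed for the error. Let $e_i$ be the standard basis vectors of $\mathbb R^n$, and let $v_i=e_i-\frac1n\sum_le_l$. In (9), take $Y_0=\mathbb R^n$, $\theta=(i,\tau)$ and
$$
g_\theta(x)=\tau\big(R\langle v_i,x\rangle-h\big).
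$$
Here $i$ is uniform on $\{1,\dots,n\}$. The variable $\tau\in(0,1]$ is independent of $i$ and satisfies $\mathbb P\{\tau\le u\}=(uh)^\alpha$ for $u<1$. Writing $a_i=R\langle v_i,x\rangle-h$, we have $G(x)=\max\{0,a_1,\dots,a_n\}$. The solution is $(0,0)$.

We first verify (10). For $\|x\|\le1$ we have $|a_i|\le2R$, so only $t<4R$ needs attention.

- If $\max_ia_i\ge0$, then $g_\theta(x)=G(x)$ with probability at least $1/(2n)=R^\alpha/2$.
- Otherwise, the $a_i$ are negative with average $-h$, so at least half of them are at least $-2h$. In addition, $\mathbb P\{2h\tau\le t\}\ge(t/2)^\alpha$.

Thus (10) holds, and Lemma 5 applies.

Let $W$ be the sum of $e_i/\tau$ over the sampled pairs with $\tau<1$. Since $\alpha>2$,
$$
\mathbb E\|W\|^2\le\frac\alpha{\alpha-2}\,kh^\alpha+\frac1n\Big(\frac{\alpha}{\alpha-1}\,kh^\alpha\Big)^2\le\frac{A^2n}2
$$
for a constant $A\ge1$. So $\|W\|\le A\sqrt n$ with probability at least $1/2$. On this event, put $b=h/(2A^2)$ and $x=-(b/R)W$. Every sampled constraint satisfies
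$$
g_\theta(x)\le\tau(-bW_i+bA-h)\le\tau(-bW_i-h/2)\le-b,
$$
because either $\tau=1$ or $W_i\ge1/\tau$. Hence $(x,-b)$ is feasible for the sampled problem. Its value is at most $\frac b4+\frac12(1-b)^2\le\frac12-\frac b2$. Since $f\ge\frac12+\xi$, the scenario solution $(\hat x,\hat\xi)$ has $\hat\xi\le-b/2$.

It follows that every sampled pair with $\tau\le b/(4h)$ satisfies $R\langle\tau v_i,\hat x\rangle\le-b/4$. Let $N$ be the number of these pairs, and let $W'$ be the sum of their vectors $\tau v_i$. Summing the inequalities gives
$$
R\,\|W'\|\,\|\hat x\|\ge Nb/4 .
$$
The variable $N$ is binomial with mean at least $cn$. Since $\mathbb Ev_i=0$, we have $\mathbb E\|W'\|^2\le n$, so $\|W'\|\le2\sqrt n$ with probability at least $3/4$. For large $k$ we conclude that, with probability at least $1/5$,
$$
\|\hat x\|\ge c\sqrt n\,h/R=c\sqrt h .
$$
∎

## VI. Conclusion

We have determined the dimension-free minimax rate for smooth strongly convex problems with sampled constraints under the Hölder error bound (2) with $\alpha>0$. The incremental Huber penalty method attains it while storing a single iterate. When $Y=\mathbb R^n$ and a Slater condition holds, the scenario solution achieves a better exponent if $\alpha<1$ or if the constraints are linear.

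Three questions remain open. For linear constraints under Assumption 2, our lower bound concerns only the scenario solution and only $\alpha>2$, so the minimax rate for that class is not determined. Under Assumption 2 with $\alpha=1$, a gap of $\sqrt{\log k}$ remains. Finally, we do not know whether the lower bounds hold in polynomial dimension for the values of $\alpha$ not covered by Lemma 7.

## References

[1] A. Nedić and T. Tatarenko. Convergence rate of a penalty method for strongly convex problems with linear constraints. arXiv:2004.13417, 2020.

[2] A. Nedić and T. Tatarenko. Huber loss-based penalty approach to problems with linear constraints. arXiv:2311.00874, 2023.

[3] A. Nedić. Random algorithms for convex minimization problems. *Mathematical Programming*, 129, 2011.

[4] M. Wang and D. P. Bertsekas. Stochastic first-order methods with random constraint projection. *SIAM Journal on Optimization*, 26, 2016.

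[5] A. Patrascu and I. Necoara. Nonasymptotic convergence of stochastic proximal point algorithms for constrained convex optimization. arXiv:1706.06297, 2017.

[6] A. Chakraborty and A. Nedić. Randomized feasibility methods for constrained optimization with adaptive step sizes. arXiv:2601.20076, 2026.

[7] O. Fercoq, A. Alacaoglu, I. Necoara, and V. Cevher. Almost surely constrained convex optimization. arXiv:1902.00126, 2019.

[8] J. Renegar and S. Zhou. A different perspective on the stochastic convex feasibility problem. arXiv:2108.12029, 2021.

[9] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19, 2008.

[10] P. Mohajerin Esfahani, T. Sutter, and J. Lygeros. Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Transactions on Automatic Control*, 60, 2015.

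[11] V.-E. Brunel. Uniform behaviors of random polytopes under the Hausdorff metric. *Bernoulli*, 25, 2019.

[12] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[13] M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. In *Proceedings of IEEE Globecom*, 1987.

[14] A. Shamir. How to share a secret. *Communications of the ACM*, 22, 1979.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] I. Molchanov. *Theory of Random Sets*. Springer, 2005.

[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[18] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.
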